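# Volatility Estimation under Rough Friction in the Model with Uncertainty Zones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model with uncertainty zones, a friction parameter sets how far the efficient price must travel before the traded price moves. We ask how irregular this parameter can be before the integrated volatility becomes harder to estimate. The tick size is $n^{-1/2}$, and the friction is any adapted process with bounded expected $p$-variation. We show that the minimax error is of order $n^{-1/2}$ if and only if $p\le 1+\sqrt5$. Beyond this threshold it is of order $n^{-1/4-(p+1)/(p(p+2))}$. A recursive estimator that uses only the directions of the price changes attains these rates. It satisfies a stable central limit theorem for $p<1+\sqrt5$, and it is efficient for $2<p<1+\sqrt5$. The efficiency bound is about twice the variance obtained under constant friction.

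**Keywords**: endogenous observation times; integrated volatility; minimax rate; $p$-variation; uncertainty zones

## 1 Introduction

Traded prices lie on a tick grid and change at times that depend on the price itself. The model with uncertainty zones of Robert and Rosenbaum (2011, 2012) accounts for both facts with one parameter, the friction $\eta$. The traded price moves when a latent efficient price has passed a mid-tick level by $\eta$ ticks. A constant $\eta$ can be read off the proportion of price changes that reverse the previous one, and volatility is then estimated with an error of the order of the tick size. Dayri and Rosenbaum (2015) interpret $2\eta$ ticks as an implicit spread.

Potiron and Mykland (2020, Section 4.4) let the friction be a process $\eta_t$, and they reject its constancy on intraday data. Their local parametric estimator (LPE) averages block estimates. They give its central limit theorem when the parameter is a continuous Itô semimartingale or smoother, up to finitely many jumps. This is the only one of their examples for which they do not conjecture efficiency.

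In this paper, we determine how rough the friction can be and what its time variation costs. The target is the integrated volatility
$$\Theta:=\int_0^1\sigma_t^2\,dt .$$
The tick size is $n^{-1/2}$, so that the number of price changes is of order $n$. We measure the roughness of $\eta$ by its $p$-variation, and we allow $\eta$ to react to the past of the price in any way. Put
$$p^*:=1+\sqrt5,\qquad \gamma(p):=\min\Big\{\frac12,\ \frac14+\frac{p+1}{p(p+2)}\Big\},\qquad \gamma(\infty):=\frac14 .\tag{1}$$
There are three results.

- *Rate*: the minimax error is of order $n^{-\gamma(p)}$, with no logarithmic factor. The constant-friction rate survives exactly up to $p=p^*$.
- *Central limit theorem*: for $p<p^*$ there is a feasible stable limit theorem. It covers semimartingales with any jump activity, and Hölder paths with exponent above $(\sqrt5-1)/4\approx0.309$.
- *Efficiency*: for $2<p<p^*$ the variance in that theorem is the local asymptotic minimax bound, even when the durations between price changes are used.

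As far as we know, no minimax lower bound was available in this model, and no rate better than $n^{-1/4}$ was known for general friction rougher than a semimartingale. That rate follows from sparse sampling, because the two prices stay within two ticks of each other. The methods of Barndorff-Nielsen et al. (2008), Kalnina and Linton (2008) and Li et al. (2016) put dependence or parametric assumptions on the noise, which an arbitrary adapted friction need not satisfy.

The closest general method is that of Mies (2023), from whom we take the one-sided pilot estimator and the use of $p$-variation. His limit theorem concerns deterministic parameter curves. It needs a pilot with mean squared error $o(n^{-1/2})$, which local averages provide above Hölder exponent $1/2$. Removing the squared pilot error by a second-order term is an idea of Bickel and Ritov (1988) and Robins et al. (2008), who work with independent observations. Our minimax formulation, with a random target and merely bounded volatility, follows Jacod and Reiß (2014).

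Section 2 describes the model and the estimator. Section 3 states the theorems. Section 4 gives examples and discusses the assumptions, and Section 5 concludes. The proofs are in the Appendix.

## 2 The model with time-varying friction

### 2.1 Data-generating mechanism

On a filtered probability space satisfying the usual conditions, the efficient price is $X_t=X_0+\int_0^t\sigma_s\,dW_s$, where $W$ is a Brownian motion. The volatility $\sigma$ is progressively measurable, and the friction $\eta$ is adapted and càdlàg. For all $t\ge 0$,
$$\underline\sigma\le\sigma_t\le\overline\sigma,\qquad \underline\eta\le\eta_t\le\overline\eta ,$$
where $0<\underline\sigma<\overline\sigma<\infty$ and $0<\underline\eta<\overline\eta<1$ are fixed. The dependence between $\sigma$, $\eta$ and $W$ is unrestricted.

Let $\alpha$ be the tick size, let $\tau_0=0$, and let $Z_0$ be a grid point with $|X_0-Z_0|\le\alpha/2$. Define recursively
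$$R_{i+1}:=\tfrac12+\eta_{\tau_i},\qquad \tau_{i+1}:=\inf\{t>\tau_i:|X_t-Z_i|=\alpha R_{i+1}\},\qquad Z_{i+1}:=Z_i+\alpha s_{i+1},$$
where $s_{i+1}$ is the sign of $X_{\tau_{i+1}}-Z_i$. We call $R_i$ the *radius* of the $i$th move. This is the model of Potiron and Mykland (2020) with one-tick moves.

We observe $(\tau_i,Z_i)$ for $i\le N:=\max\{i:\tau_i\le1\}$. With $s_0:=1$, the variable $\xi_i:=s_{i-1}s_i$ equals $1$ for a continuation and $-1$ for an alternation.

### 2.2 Asymptotics

The horizon is fixed, and $\alpha=n^{-1/2}\to0$. The dependence on $n$ is mostly left implicit.

### 2.3 Estimation

There are two tuning parameters, a window length $h\ge1$ and a gain $\kappa\in(0,1]$. Let $\hat r_i$ be the projection of $h^{-1}\sum_{j=\max(1,i-h+1)}^{i}\xi_j$ on the interval
$$\Big[\frac{2\underline\eta-1}{2\underline\eta+1},\ \frac{2\overline\eta-1}{2\overline\eta+1}\Big].$$
The pilot estimate of the radius is $\rho_i:=1/(1-\hat r_i)$. Up to truncation, $\rho_i-1/2$ is the Robert–Rosenbaum estimate of $\eta$ from the last $h$ price changes.

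Starting from $u_0:=\rho_0$, compute
$$w_{i+1}:=\kappa(u_i-\rho_i)(\xi_{i+1}-\hat r_i),\qquad u_{i+1}:=1+u_i\xi_{i+1}-w_{i+1}.\tag{2}$$
The estimator is
$$\widehat\Theta_n:=\frac1n\sum_{i=0}^{N-1}\big(2u_i+2\rho_iw_{i+1}-1\big).\tag{3}$$

## 3 The limit theory

### 3.1 The rate of convergence

Write $\|\eta\|_{p\text{-var}}^p:=\sup\sum_j|\eta_{t_{j+1}}-\eta_{t_j}|^p$, where the supremum is over partitions of $[0,1]$. Fix $L>0$.

**Condition (V$_p$).** We have $\mathbb E\|\eta\|_{p\text{-var}}^p\le L$. For $p=\infty$ nothing is required.

Let $\mathcal P_p$ be the class of all models of Section 2.1 that satisfy this condition. These classes increase with $p$.

We first outline the method. Up to $O_P(\sqrt n)$, the quantity $n\Theta$ equals $\sum_i(2R_{i+1}-1)$, so the task is to estimate the sum of the radii. The recursion (2) is designed so that the terms of first and second order in the pilot error telescope. The bias that remains involves the product of two quantities: the pilot error, of order $n^{-1/(p+2)}$, and the change in friction between two moves, of order $n^{-1/p}$.

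The weights $u_i$ are of order $\kappa^{-1/2}$, and the total error is of order
$$(n\kappa)^{-1/2}+\kappa^{1/2}\,n^{-1/p-1/(p+2)} .$$
The threshold $p^*$ solves $1/p+1/(p+2)=1/2$. Accordingly we take
$$q:=\max(p,p^*),\qquad h:=\lceil n^{2/(q+2)}\rceil,\qquad \kappa:=n^{2\gamma(p)-1}.\tag{4}$$

**Theorem 1.** (Upper bound) *Let $1\le p\le\infty$. With the choice (4), there is a constant $C$ such that*
$$\sup_{\mathcal P_p}\mathbb E|\widehat\Theta_n-\Theta|\le Cn^{-\gamma(p)} .$$

**Theorem 2.** (Lower bound) *Let $1\le p\le\infty$ and $\underline\eta<1/2$. There is $c_*>0$ such that every sequence of estimators $\widetilde\Theta_n$ based on $(\tau_i,Z_i)_{i\le N}$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_p}\mathbb P\big(|\widetilde\Theta_n-\Theta|\ge c_*n^{-\gamma(p)}\big)\ge\frac13 .$$

### 3.2 The central limit theorem

For $p\le p^*$ the choice (4) does not depend on $p$. It is $\kappa=1$ and $h=\lceil n^{(3-\sqrt5)/2}\rceil$. Define
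$$V(\eta):=12\eta^2+8\eta+\tfrac53 .$$

**Theorem 3.** (Central limit theorem) *Fix $(X,\eta)$, and assume that $\|\eta\|_{p\text{-var}}<\infty$ almost surely for some $p<p^*$. Then, stably in law,*
$$n^{1/2}(\widehat\Theta_n-\Theta)\to\Big(\int_0^1V(\eta_t)\sigma_t^2\,dt\Big)^{1/2}\mathcal N(0,1).$$
*The asymptotic variance is consistently estimated by $n^{-1}\sum_{i<N}(2\rho_i-1)V(\rho_i-\frac12)$.*

*Remark 1.* (Constant friction) The Robert–Rosenbaum estimator equals $2\widehat\eta N/n$ up to end effects, where $\frac12+\widehat\eta=(1-N^{-1}\sum_i\xi_i)^{-1}$. For constant $\eta$, the delta method gives the expansion (12) below with $u_i$ replaced by $\frac12+\eta$. Its variance factor is therefore
$$V_0(\eta)=8\eta^2+4\eta+\tfrac23=V(\eta)-(1+2\eta)^2 .$$
At the value $\eta=0.155$ reported by Potiron and Mykland (2020), $V/V_0\approx2.16$.

### 3.3 Efficiency

The increase from $V_0$ to $V$ cannot be avoided. Fix $\sigma_0\in(\underline\sigma,\overline\sigma)$ and $\eta_0\in(\underline\eta,\overline\eta)$ with $\eta_0<1/2$. Let $\mathcal P_p(\zeta)$ consist of the models in $\mathcal P_p$ with $|\sigma_t-\sigma_0|+|\eta_t-\eta_0|\le\zeta$ for all $t$.

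**Theorem 4.** (Efficiency bound) *Let $2<p<p^*$. Let $\Lambda$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. For every $\zeta>0$ and every sequence of estimators,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_p(\zeta)}\mathbb E\Lambda\big(n^{1/2}(\widetilde\Theta_n-\Theta)\big)\ \ge\ \mathbb E\Lambda\big(\sigma_0V(\eta_0)^{1/2}\mathcal N(0,1)\big).$$
*For $\widehat\Theta_n$, the corresponding limit superior tends to the right-hand side as $\zeta\to0$.*

*Remark 2.* (Local parametric estimation) The LPE is built to reproduce the constant-parameter variance, and Theorem 4 does not contradict such a limit for a fixed model. It shows that no estimator has that limit uniformly over $\mathcal P_p$ with $p>2$, however small $L$ is.

## 4 Examples

### 4.1 Semimartingale friction

Every semimartingale has finite $p$-variation for all $p>2$ (Lépingle (1976)). Theorem 3 therefore holds for any semimartingale friction with values in $[\underline\eta,\overline\eta]$. It needs no condition on the jumps of $\eta$ or on the smoothness of $\sigma$.

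### 4.2 Fractional friction

Let $\eta_t$ be a Lipschitz function of an adapted fractional Brownian motion with Hurst index $H$, possibly correlated with $W$. Condition (V$_p$) holds, for some $L$, whenever $p>1/H$. Theorem 3 thus applies for $H>(\sqrt5-1)/4$. For $H=0.1$, Theorem 1 gives every exponent below $41/120$. The lower bound concerns the whole class $\mathcal P_p$, and not this Gaussian model alone.

### 4.3 Discussion

Theorems 1 and 3 hold for any range of the friction inside $(0,1)$. The lower bounds need this range to reach below $1/2$. That is the empirically relevant case: the averages reported by Dayri and Rosenbaum (2015) lie between $0.035$ and $0.275$. We do not claim optimality when the friction is known to stay above $1/2$.

The lower bounds also use the fact that $\sigma$ is only assumed bounded. Lemma 1 shows that a small perturbation of $\sigma$ removes all information about the friction from the durations, given the directions of the moves. If $\sigma$ is known to be smooth, the durations may allow better estimators.

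## 5 Conclusion

Time variation of the friction has two costs. Once $p>2$, it raises the best uniform asymptotic variance by $(1+2\eta)^2$ per unit of integrated volatility. Once $p>1+\sqrt5$, it also slows the rate, down to $n^{-1/4}$ for unrestricted friction. Multi-tick moves, price jumps and finite-sample performance are not treated here.

## References

Barndorff-Nielsen, O.E., P.R. Hansen, A. Lunde and N. Shephard (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica* 76, 1481–1536.

Bickel, P.J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Carr, P., T. Fisher and J. Ruf (2013). Why are quadratic normal volatility models analytically tractable? *SIAM Journal on Financial Mathematics* 4, 185–202.

Dayri, K. and M. Rosenbaum (2015). Large tick assets: implicit spread and optimal tick size. *Market Microstructure and Liquidity* 1, 1550003.

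Jacod, J. (1997). On continuous conditional Gaussian martingales and stable convergence in law. *Séminaire de Probabilités XXXI*, 232–246.

Jacod, J. and M. Reiß (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics* 42, 1131–1144.

Kalnina, I. and O. Linton (2008). Estimating quadratic variation consistently in the presence of endogenous and diurnal measurement error. *Journal of Econometrics* 147, 47–59.

Lépingle, D. (1976). La variation d'ordre $p$ des semi-martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36, 295–316.

Li, Y., S. Xie and X. Zheng (2016). Efficient estimation of integrated volatility incorporating trading information. *Journal of Econometrics* 195, 33–50.

Mies, F. (2023). Functional estimation and change detection for nonstationary time series. *Journal of the American Statistical Association* 118, 1011–1022.

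Potiron, Y. and P. Mykland (2020). Local parametric estimation in high frequency data. *Journal of Business & Economic Statistics* 38, 679–692. arXiv:1603.05700.

Robert, C.Y. and M. Rosenbaum (2011). A new approach for the dynamics of ultra-high-frequency data: the model with uncertainty zones. *Journal of Financial Econometrics* 9, 344–366.

Robert, C.Y. and M. Rosenbaum (2012). Volatility and covariation estimation when microstructure noise and trading times are endogenous. *Mathematical Finance* 22, 133–164.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# APPENDIX

## 6 Proofs

### 6.1 Preliminaries

The constants $C<\infty$ and $\vartheta<1$ may change from line to line. They depend neither on $n$ nor on the model in $\mathcal P_p$, and $O(\cdot)$ denotes a deterministic bound with such a constant. We write $\mathbb E_i$ for expectation given $\mathcal F_{\tau_i}$. Sums over $i\le N$ start at $0$. Since $\{i\le N\}\in\mathcal F_{\tau_i}$, such sums of martingale increments are stopped martingales. We set $R_0:=1+(X_0-Z_0)/\alpha$.

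Fix $i$, and write $y=R_i-1$ and $R=R_{i+1}$. On $[\tau_i,\tau_{i+1}]$, the process $Y_t:=s_i(X_t-Z_i)/\alpha$ is a bounded martingale that runs from $y$ to $\xi_{i+1}R$. Its total bracket
$$Q_{i+1}:=n\int_{\tau_i}^{\tau_{i+1}}\sigma_t^2\,dt$$
has bounded conditional moments of all orders. Itô's formula for $Y,\dots,Y^4$ gives
$$\begin{gathered}r_i:=\mathbb E_i\xi_{i+1}=\frac yR,\qquad \mathbb E_iQ_{i+1}=R^2-y^2,\\ \mathbb E_i\!\int Y\,d\langle Y\rangle=\frac y3\,\mathbb E_iQ_{i+1},\qquad \mathbb E_i\!\int Y^2d\langle Y\rangle=\frac{R^2+y^2}6\,\mathbb E_iQ_{i+1}.\end{gathered}\tag{5}$$
We put $e_{i+1}:=\xi_{i+1}-r_i$.

Since $|y|\le1/2$, the process $Y$ travels at least $\underline\eta$. Thus $Q_{i+1}>\underline\eta^2/2$ with conditional probability at least $1/2$. It follows that $\mathbb E_i\exp(-n(\tau_{i+1}-\tau_i))\le\vartheta$, and so $\mathbb P(N\ge i)\le\exp(n)\vartheta^i$. Together with Chebyshev's inequality for $\sum_i(Q_{i+1}-\mathbb E_iQ_{i+1})$, this yields
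$$\mathbb EN\le Cn,\qquad \mathbb P(n/C\le N<Cn)\to1.\tag{6}$$

For an array $F=(F_i)$, let $\|F\|_\nu:=(n^{-1}\mathbb E\sum_{i\le N}|F_i|^\nu)^{1/\nu}$. These norms obey Hölder's inequality. By the tail bound on $N$ and the Cauchy–Schwarz inequality,
$$\|F\|_\nu\le C\sup_i\big(\mathbb E|F_i|^{2\nu}\big)^{1/(2\nu)}.$$
We also have $\mathbb E\max_{i\le N}|F_i|\le n^{1/4}\|F\|_4$.

Finally, $\mathbb E_iQ_{i+1}=2R_{i+1}-1+(R_{i+1}-1)^2-(R_i-1)^2$. The last two terms telescope, and $\mathbb EQ_{N+1}\le Cn^{1/4}$. Hence
$$n\Theta=\sum_{i\le N}(2R_{i+1}-1)+\sum_{i\le N}(Q_{i+1}-\mathbb E_iQ_{i+1})+O_{L^1}(n^{1/4}).\tag{7}$$

### 6.2 Proof of Theorem 1 (upper bound)

Set $\Delta_i:=R_{i+1}-R_i$, $\delta_i:=R_{i+1}-\rho_i$, $x_i:=u_i-\rho_i$ and $\bar u_i:=1+|u_i|$. All four are $\mathcal F_{\tau_i}$-measurable.

**The pilot.** We have $|\rho_{i+1}-\rho_i|\le C/h$. For $i>h$, the formula for $r_j$ in (5) gives
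$$|\delta_i|\le C\Big|\frac1h\sum_{j=i-h+1}^ie_j\Big|+C\operatorname{osc}\big(\eta;[\tau_{i-h-1},\tau_i]\big).$$
The first term is $O(h^{-1/2})$ in every $L^\nu$ with $\nu<\infty$, by Burkholder's inequality. Within a residue class of $i$ modulo $h+1$, the intervals do not overlap. So the $q$th powers of the oscillations, summed over $h<i\le N$, are at most $(h+1)\|\eta\|_{q\text{-var}}^q$. Using $|\delta_i|\le1$ for $i\le h$, we get
$$\|\delta\|_q\le C\big(h^{-1/2}+(h/n)^{1/q}\big)\le Cn^{-1/(q+2)},\qquad \|\Delta\|_2\le Cn^{-1/\max(p,2)} .\tag{8}$$
The second bound follows directly from Condition (V$_p$). Both are trivial for $p=\infty$.

**The weights.** Let $g_i:=s_i(u_i+R_i-1)$. Since $\xi_{i+1}R_{i+1}=R_i-1+R_{i+1}e_{i+1}$, the recursion (2) gives
$$g_{i+1}=\big(1-\kappa+\kappa\hat r_i\xi_{i+1}\big)g_i+s_iR_{i+1}e_{i+1}+O(\kappa).$$
The coefficient of $g_i$ is $1+O(\kappa)$. Its modulus is at most $1-\kappa/C$, because $|\hat r_i|\le\vartheta$. For even $\nu$, the binomial formula and $\mathbb E_ie_{i+1}=0$ yield
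$$\mathbb E_ig_{i+1}^\nu\le(1-\kappa/C)g_i^\nu+C\kappa|g_i|^{\nu-1}+C(1+|g_i|^{\nu-2}).$$
By Young's inequality, and after enlarging $C$, the right-hand side is at most $(1-\kappa/C)g_i^\nu+C\kappa^{1-\nu/2}$. Thus $\sup_i\mathbb Eg_i^\nu\le C\kappa^{-\nu/2}$. For every finite $\nu$ we obtain
$$\|\bar u\|_\nu\le C\kappa^{-1/2},\qquad \mathbb E\bar u_N\le Cn^{1/4}\kappa^{-1/2}.\tag{9}$$

**The error.** Multiplying the second equation of (2) by $R_{i+1}$ gives the exact identity
$$u_i+\rho_iw_{i+1}-R_{i+1}=u_iR_i-u_{i+1}R_{i+1}+u_iR_{i+1}e_{i+1}-\delta_iw_{i+1}.\tag{10}$$
Next, $r_i-\hat r_i=(\delta_i/\rho_i-\Delta_i)/R_{i+1}$. With $G_i:=\delta_i^2/R_{i+1}$, it follows that
$$\delta_iw_{i+1}=\kappa\Big(x_i\delta_ie_{i+1}+G_i\frac{x_i}{\rho_i}-\frac{x_i\delta_i\Delta_i}{R_{i+1}}\Big).$$
The middle term contains the squared pilot error. To remove it, use $1-\hat r_i=1/\rho_i$ to rewrite (2) as
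$$\frac{x_i}{\rho_i}=(u_i-\kappa x_i)(e_{i+1}+r_i-\hat r_i)-(u_{i+1}-u_i).\tag{11}$$
Insert (11) and sum $G_i(u_{i+1}-u_i)$ by parts, noting that
$$|G_i-G_{i-1}|\le C(|\delta_i|+|\delta_{i-1}|)(|\Delta_i|+h^{-1}).$$
Then $\sum_{i\le N}\delta_iw_{i+1}$ is a martingale with increments $O(\kappa\bar u_i|\delta_i|)$, plus a term bounded by
$$C\bar u_N+C\kappa\sum_{i\le N}\bar u_i\Big[(|\delta_i|+|\delta_{i-1}|)(|\Delta_i|+h^{-1})+|\delta_i|^3\Big],$$
where $\delta_{-1}:=0$. Adding the term $i=N$ to the sum in (3) costs $O(\bar u_N)$. By (7) and (10),
$$\widehat\Theta_n-\Theta=\frac1n\sum_{i\le N}\psi_{i+1}+\mathcal R_n,\qquad \psi_{i+1}:=2u_iR_{i+1}e_{i+1}-(Q_{i+1}-\mathbb E_iQ_{i+1}).\tag{12}$$
Since $q>3$, Hölder's inequality and (9) give
$$\mathbb E|\mathcal R_n|\le Cn^{-3/4}\kappa^{-1/2}+C\kappa^{1/2}\|\delta\|_q\big(n^{-1/2}+\|\Delta\|_2+h^{-1}+\|\delta\|_q^2\big).\tag{13}$$

By (8), the last bracket is $O(n^{-1/q})$. As $1/q+1/(q+2)=2\gamma(p)-1/2$, the bound (13) is $O(n^{-\gamma(p)})$. The martingale in (12) has $L^2$ norm $O((n\kappa)^{-1/2})=O(n^{-\gamma(p)})$. This proves the theorem. ∎

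For $p<p^*$ the bracket is $o(n^{-1/q})$, so that
$$\sup_{\mathcal P_p}n^{1/2}\,\mathbb E|\mathcal R_n|\to0.\tag{14}$$

### 6.3 Construction of the least favorable models

Fix $\sigma_0$ and $\eta_0$ as in Section 3.3. Put $\rho:=\frac12+\eta_0$ and $r:=1-1/\rho\in(-1,0)$. The normalized durations are $D_{i+1}:=n\sigma_0^2(\tau_{i+1}-\tau_i)$. Let $\mathbb W$ be the law of the exit side $\xi$ and the exit time $D$ from $(-\rho,\rho)$ of a Brownian motion started at $\rho-1$.

A *scheme* is a rule that sets $R_0=\rho$ and gives each $R_{i+1}$ as a function of $\xi_1,\dots,\xi_i$ and of a sequence of independent fair $\pm1$ coins. The coins are not observed.

**Lemma 1.** (Uninformative durations) *Let a scheme satisfy $|R_i-\rho|\le\zeta$, and let $k\ge0$, with $\zeta+k$ small. There is a model with these radii, with $\mathcal F_0$-measurable coins and with friction constant on each $[\tau_i,\tau_{i+1})$, such that $|\sigma_t-\sigma_0|\le C(\zeta+k)$. In this model, the law of $D_{i+1}$ given $\mathcal F_{\tau_i}$ and $\xi_{i+1}$ is proportional to $\exp(-kx)\,\mathbb W(D\in dx\mid\xi=\xi_{i+1})$.*

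*Proof.* We use a Doob transform. For $k=0$ it is the change of measure that underlies quadratic volatility models (Carr et al. (2013)).

Let $\varphi_\pm(x):=\sinh(\sqrt{2k}(\rho\pm x))/\sinh(2\rho\sqrt{2k})$, extended by continuity to $k=0$. At step $i$, with $r_i=(R_i-1)/R_{i+1}$, put
$$f_\pm(x):=\frac{1\pm r_i}2\,\frac{\varphi_\pm(x)}{\varphi_\pm(\rho-1)},\qquad f:=\frac{f_+-f_-}{f_++f_-}.$$
For a Brownian motion $\omega$ started at $\rho-1$ and stopped at $\pm\rho$, the stopped processes $\exp(-kt)f_\pm(\omega_t)$ are martingales. Their sum starts at $1$, and we use it as a density process.

Under the new measure, $f(\omega)$ is a martingale with volatility $f'(\omega)$. The terminal density is $\exp(-kD)$ times a function of the exit side. So $D$ has the stated conditional law.

We have $f(\rho-1)=r_i$ and $f(\pm\rho)=\pm1$. The function $f$ is smooth in $(x,r_i,k)$, and it equals $x/\rho$ when $(r_i,k)=(r,0)$. Hence $\rho f'=1+O(\zeta+k)$, and $f$ is increasing. Take $Z_0=0$ and fresh driving noise at each step, and set
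$$X_t:=Z_i+\alpha s_iR_{i+1}f\big(\omega_{n\sigma_0^2(t-\tau_i)}\big)\quad\text{until $\omega$ exits.}$$
This is a continuous martingale. It reaches a barrier exactly when $\omega$ exits, and its volatility is $\sigma_0R_{i+1}f'(\omega)$. ∎

Let $\mathcal S_i$ be generated by $(\xi_j,D_j)_{j\le i}$. Then $\{i\le N\}\in\mathcal S_i$. The law of the coins given $\mathcal S_i$ depends only on $\xi_1,\dots,\xi_i$. The next lemma lets us prescribe the filtered radius $\mathbb E[R_i\mid\mathcal S_i]$.

**Lemma 2.** (Hidden friction) *Fix $K$. Let $0<\sqrt c\le\beta$ with $\beta$ small, and let $1\le\ell\le1/c$ be an integer. Let $a_i$ and $c_i$ be functions of $\xi_1,\dots,\xi_i$ with $|a_i-\rho|\le Kc$ and $|c_i-c|\le\beta c$. Define $m_i$ and $\bar r_i$ by*
$$m_0=\rho,\qquad m_{i+1}=a_i+c_i\xi_{i+1},\qquad m_i-1=a_i\bar r_i+c_i.\tag{15}$$
*There is a scheme with $|R_i-\rho|\le C\sqrt c$ whose model from Lemma 1 has the following properties. The constants do not depend on $c$, $\beta$, $\ell$ or $k$.*

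*(a) $\mathbb E[\xi_{i+1}\mid\mathcal S_i]=\bar r_i$ and $\mathbb E[R_{i+1}\mid\mathcal S_i]=A_i:=a_i+c_i\bar r_i$.*

*(b) For $2<p<\infty$, $\ \mathbb E\|\eta\|_{p\text{-var}}^p\le Cc^{p/2}(1+n/\ell+n\beta^p)$.*

*(c) If $F_i$ is a $1$-Lipschitz function of $(R_i,R_{i+1})$, then $\mathbb E\big(\sum_{i\le N}(F_i-\mathbb E[F_i\mid\mathcal S_i])\big)^2\le Cnc\ell$.*

*Proof.* **The scheme.** The indices are cut into blocks, and each block uses a new coin. Let $U_i$ be the coin in use at index $i$. We maintain two functions $\pi_i,\lambda_i$ of $\xi_1,\dots,\xi_i$, both equal to zero at the start of a block.

Put $\Gamma_i:=c_i(1-\bar r_i^2)$. Since $\bar r_i=r+O(c)<0$, the quadratic equation
$$(\lambda_i-\bar r_i\mu)\,\mu\,(1-\pi_i^2)=\Gamma_i(A_i-2\pi_i\mu)\tag{16}$$
has exactly one positive root $\mu_i$. Set
$$R_{i+1}:=A_i+\mu_i(U_i-\pi_i),\qquad \pi_i':=\pi_i+c_i(\xi_{i+1}-\bar r_i)/\mu_i .$$
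The block ends at $i$ if $|\pi_i'|>1/2$ or if it has reached $\ell$ indices. Otherwise we set $\pi_{i+1}:=\pi_i'$ and $\lambda_{i+1}:=\mu_i$.

**Stability.** Let $\varsigma_i^2:=c\rho(1-r^2)/(1-\pi_i^2)$, $z_i:=\mu_i/\varsigma_i$ and $z_i':=\lambda_i/\varsigma_i$. Equation (16) reads
$$|\bar r_i|z_i^2+\big(z_i'+O(\sqrt c)\big)z_i=1+O(\beta).$$
Since $z_i'\ge0$, we have $z_i\le2|r|^{-1/2}$. Since $z_{i+1}'\le2z_i$, the $z_i$ are also bounded away from zero. Consequently $|R_{i+1}-\rho|+|\pi_i'-\pi_i|\le C\sqrt c$, and $z_{i+1}'=z_i(1+O(\sqrt c))$ inside a block.

Moreover $z_i=\Psi(z_i')+O(\beta)$, where $\Psi(z')$ is the positive root of $|r|z^2+z'z=1$. The map $\Psi$ has the fixed point $z_*=(1+|r|)^{-1/2}$. On bounded sets,
$$\Big|\frac{d\log\Psi}{d\log z'}\Big|=\frac{z'}{z'+2|r|\Psi(z')}\le\vartheta .$$
This contraction relies on $r<0$, that is, on $\eta_0<1/2$. At the $j$th index of a block it gives $|z_i-z_*|\le C(\vartheta^j+\beta)$. Hence
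$$R_{i+1}=\rho+z_*\varsigma_i(U_i-\pi_i)+O\big(\sqrt c\,(\vartheta^j+\beta)\big).\tag{17}$$

**We show (a).** We prove by induction that
$$\mathbb E[U_i\mid\mathcal S_i]=\pi_i,\qquad \mathbb E[R_i\mid\mathcal S_i,U_i]=m_i+\lambda_i(U_i-\pi_i).$$
Both hold for $i=0$. Put $B_i:=\Gamma_i/(\mu_i(1-\pi_i^2))$. We have $(U_i-\pi_i)^2=1-\pi_i^2-2\pi_i(U_i-\pi_i)$ and $m_i-1=\bar r_iA_i+\Gamma_i$. Together with (16), these give
$$\big(\bar r_i+B_i(U_i-\pi_i)\big)R_{i+1}=m_i-1+\lambda_i(U_i-\pi_i).$$
By (5), therefore, $\mathbb E[\xi_{i+1}\mid\mathcal S_i,U_i]=\bar r_i+B_i(U_i-\pi_i)$. This gives (a) at index $i$.

Bayes' formula now yields
$$\mathbb E[U_i\mid\mathcal S_{i+1}]=\pi_i+\frac{B_i(1-\pi_i^2)\,\xi_{i+1}}{1+\bar r_i\xi_{i+1}}=\pi_i'.$$
Also $R_{i+1}=m_{i+1}+\mu_i(U_i-\pi_i')$. These two facts give the induction hypothesis at $i+1$, whether the coin is kept or replaced.

**We show (b).** Let $J$ be the number of blocks that meet $\{0,\dots,N\}$. The sum $\sum_{i\le N}(\pi_i'^2-\pi_i^2)$ has expectation at most $Cnc$, because $\pi_i'-\pi_i$ is an $(\mathcal S_i)$-martingale increment of size $O(\sqrt c)$. Every block contributes a nonnegative amount to this sum. A completed block of length less than $\ell$ contributes at least $1/4$. Hence $\mathbb EJ\le C(1+n/\ell)$.

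The $p$th power of the $p$-variation of the error term in (17) is at most $2^p$ times the sum of the $p$th powers of its absolute values. This is at most $Cc^{p/2}(J+(N+1)\beta^p)$.

For the main term, at most $J$ intervals of a partition straddle a block boundary, and each contributes $O(c^{p/2})$. Inside a block, the main term is $\sqrt c$ times a Lipschitz function of the bounded martingale $\pi_i$. Lépingle's (1976) inequality states that $\mathbb E\|M\|_{p\text{-var}}^p\le C_p\,\mathbb E\sup|M|^p$ for a martingale $M$ and $p>2$. Applied conditionally at the start of each block, it bounds the total expected contribution by $Cc^{p/2}\mathbb EJ$. This proves (b).

**We show (c).** Given $\mathcal S_j$, the block boundaries up to $j$ are known, and the coins have a law proportional to $\prod_{l<j}(1+\xi_{l+1}r_l)$. Each factor involves one coin, except at the first index of a block, where it involves two consecutive coins. That factor is within a ratio $1+O(\sqrt c)$ of a constant.

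The successive coins therefore form a Markov chain. The two rows of each transition matrix differ by at most $C\sqrt c\le1/2$ in total variation. The variable $\widetilde F_i:=F_i-\mathbb E[F_i\mid\mathcal S_i]$ is $O(\sqrt c)$, and given $\mathcal S_j$ with $j\ge i$ it depends only on $(U_{i-1},U_i)$. Blocks have at most $\ell$ indices, and $\mathbb E[\widetilde F_j\mid\mathcal S_j]=0$. Hence
$$\big|\mathbb E[\widetilde F_i\widetilde F_j\mid\mathcal S_j]\big|\le Cc\,2^{-(j-i)/\ell}.$$
Summing over $i\le j\le N$ proves (c). ∎

We record one consequence. Squaring the two relations in (15) shows that
$$2A_i-1=a_i^2(1-\bar r_i^2)+(m_i-1)^2-\mathbb E[(m_{i+1}-1)^2\mid\mathcal S_i].$$
The last two terms sum to a telescoping part plus a martingale. By (7), (a) and (c),
$$\Theta=\frac1n\sum_{i\le N}a_i^2(1-\bar r_i^2)+O_P(n^{-1/2}).\tag{18}$$

### 6.4 Proof of Theorem 2 (lower bound)

We use Le Cam's two-point method. By (6), with probability tending to one the data are determined by the first $M=\lceil Cn\rceil$ pairs $(\xi_i,D_i)$.

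**The case $p\le p^*$.** Take $R_i\equiv\rho$, and a constant $\sigma^2$ equal to $\sigma_0^2$ or to $\sigma_0^2(1+\iota n^{-1/2})$. The pairs are i.i.d., and only the scale of $D$ differs.

The two classical series for the exit density $\phi$ of $D$ on either side show that $x\phi'(x)/\phi(x)=O(x+1/x)$. They also show that $\phi$ decays faster than any power at $0$ and at $\infty$. So the Fisher information for scale is finite, and the total variation distance between the two samples is $O(\iota)$. The two values of $\Theta$ differ by $\iota\sigma_0^2n^{-1/2}$. A small $\iota$ gives the claim.

**The case $p>p^*$.** For a small constant $\iota>0$, apply Lemma 2 with $K=1$, $k=0$ and
$$c=\iota^2n^{-2/(p+2)},\qquad \beta=\iota\,n^{1/(p+2)-1/p},\qquad \ell=\lfloor1/c\rfloor .$$
For finite $p$, the bound in (b) is at most $C\iota^p$. We can thus fix $\iota$ so that all the resulting models lie in $\mathcal P_p$, also when $p=\infty$. For a second small constant $\iota'$, put
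$$\bar d:=\beta c/2,\qquad \theta:=\frac1{\bar d\sqrt n},\qquad \epsilon^2:=\frac{\iota'\bar d}{\sqrt n}.$$
Then $\epsilon$ is a constant multiple of $n^{-\gamma(p)}$. Since $p>p^*$, we have $\theta\to0$, $\epsilon/\bar d\to0$ and $\epsilon\sqrt n\to\infty$.

The model $\mathbb P^0$ has $a_i=\rho$ and $c_i=c$. Write $m_i^0$ and $\bar r_i^0$ for the corresponding functions of $\xi_1,\dots,\xi_i$. The model $\mathbb P^1$ is defined recursively, with $d_i:=m_i-m_i^0$, by
$$\epsilon_i:=\epsilon\mathbf 1\{|d_i|\le\bar d\},\qquad a_i:=\rho+\epsilon_i,\qquad \bar r_i:=\bar r_i^0+\frac{\theta d_i}\rho,\qquad c_i:=c+(1-\theta)d_i-\epsilon_i\bar r_i .$$
These choices satisfy the last relation in (15). The other two relations give $d_0=0$ and
$$d_{i+1}=\xi_{i+1}\big[(1-\theta)d_i+\epsilon_i(\xi_{i+1}-\bar r_i)\big].\tag{19}$$
By induction $|d_i|\le\bar d+2\epsilon$. For large $n$ we thus have $|c_i-c|\le\bar d+3\epsilon\le\beta c$ and $\epsilon\le c$, so Lemma 2 applies. By (19) and (a),
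$$\mathbb E^1d_{i+1}^2\le(1-\theta)\,\mathbb E^1d_i^2+\epsilon^2,\qquad\text{whence}\qquad \mathbb E^1d_i^2\le\epsilon^2/\theta=\iota'\bar d^{\,2}.\tag{20}$$

*The laws are close.* Given the directions, the durations have the same law in both models. By the chain rule and (20), the Kullback–Leibler divergence of $\mathbb P^1$ from $\mathbb P^0$ on $\mathcal S_M$ is at most
$$C\sum_{i<M}\mathbb E^1(\bar r_i-\bar r_i^0)^2\le CM\theta^2\iota'\bar d^{\,2}\le C\iota'.$$
By Pinsker's inequality, the laws of the data are within $C\sqrt{\iota'}+o(1)$ in total variation.

*The targets are far apart.* The quantity $S:=n^{-1}\sum_{i\le N}\rho^2(1-(\bar r_i^0)^2)$ is a function of the data. By (18), $\Theta=S+o_P(\epsilon)$ under $\mathbb P^0$. Under $\mathbb P^1$ we have $|\bar r_i-\bar r_i^0|\le Cn^{-1/2}$, so (18) gives
$$\Theta\ge S+\frac1{Cn}\sum_{i\le N}\epsilon_i-o_P(\epsilon).$$
By (20), $\mathbb P^1(\epsilon_i=0)\le\iota'$. Markov's inequality and (6) then provide a constant $c'>0$ such that $\Theta\ge S+4c'\epsilon$ with probability at least $1-2\iota'-o(1)$.

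Comparing the probabilities of the event $\{\widetilde\Theta_n>S+2c'\epsilon\}$ under the two models, we get
$$\sum_{j=0,1}\mathbb P^j\big(|\widetilde\Theta_n-\Theta|\ge c'\epsilon\big)\ge1-C\sqrt{\iota'}-2\iota'-o(1).$$
For small $\iota'$ the right-hand side eventually exceeds $2/3$. ∎

### 6.5 Proof of Theorem 3 (central limit theorem)

By stopping $\eta$ when its running $p$-variation exceeds a large constant, we may assume Condition (V$_p$) for some $L$. Since $\kappa=1$, the recursion reads $u_{i+1}=1+\hat r_iu_i+\rho_i(\xi_{i+1}-\hat r_i)$, so $u_i$ is bounded.

By Itô's formula, $\psi_{i+1}=2\int_{\tau_i}^{\tau_{i+1}}(u_i+Y_t)\,dY_t$. Put $\Phi_t:=2s_i(u_i+Y_t)$ on $(\tau_i,\tau_{i+1}]$. Then (12) and (14) give
$$n^{1/2}(\widehat\Theta_n-\Theta)=\int_0^1\Phi_t\,dX_t+o_P(1).$$
By Theorem 2-1 of Jacod (1997), the stated stable convergence follows once we show that, in probability and for each $t\le1$,
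$$\int_0^t\Phi_s^2\sigma_s^2\,ds\to\int_0^tV(\eta_s)\sigma_s^2\,ds,\qquad \int_0^t\Phi_s\sigma_s^2\,ds\to0.\tag{21}$$

For bounded adapted arrays, write $F_i\simeq F_i'$ if
$$n^{-1}\sum_{i:\,\tau_i\le t}\phi(R_{i+1})(F_i-F_i')\to0$$
in probability, for every $t\le1$ and every Lipschitz $\phi$. By (8), this holds whenever $F_i-F_i'=O(|\delta_i|+|\Delta_i|+h^{-1})$. We also have $F_i\simeq\mathbb E_iF_{i+1}$. Indeed, after summation by parts, the corresponding sum is a martingale plus $O(1+\sum_{i\le N}|\Delta_i|)$.

In this subsection write $R=R_{i+1}$, $y=R_i-1$ and $r=1-1/R$. Then
$$x_{i+1}=rx_i+R(\xi_{i+1}-r)+O(|\delta_i|+h^{-1}),\qquad r_i=r+O(|\Delta_i|).$$
Applying $F_i\simeq\mathbb E_iF_{i+1}$ to four arrays gives
$$x_i\simeq rx_i,\qquad s_i\simeq rs_i,\qquad x_i^2\simeq r^2x_i^2+R^2(1-r^2),\qquad s_ix_i\simeq r^2s_ix_i+R(1-r^2)s_i .$$
Since $|r|\le\vartheta$, we deduce $u_i\simeq R$, $u_i^2\simeq2R^2$ and $s_i\simeq s_iu_i\simeq0$. By (5),
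$$\mathbb E_i\Big[n\!\int_{\tau_i}^{\tau_{i+1}}\!\Phi_t^2\sigma_t^2dt\Big]=\Big(4u_i^2+\tfrac83u_iy+\tfrac23(R^2+y^2)\Big)\mathbb E_iQ_{i+1}\simeq\big(12R^2-4R+\tfrac23\big)\mathbb E_iQ_{i+1},\tag{22}$$
$$\mathbb E_i\Big[n\!\int_{\tau_i}^{\tau_{i+1}}\!\Phi_t\sigma_t^2dt\Big]=2s_i\big(u_i+\tfrac y3\big)\mathbb E_iQ_{i+1}\simeq0 .$$

The last factor in brackets in (22) is $V(\eta_{\tau_i})$. Sum over $i$ and divide by $n$. Removing the conditional expectations costs $O_P(n^{-1/2})$. The mesh of $(\tau_i)$ tends to zero and $\eta$ is càdlàg, so (21) follows.

The variance estimator is consistent because $(2\rho_i-1)V(\rho_i-\frac12)\simeq V(\eta_{\tau_i})\mathbb E_iQ_{i+1}$. ∎

### 6.6 Proof of Theorem 4 (efficiency bound)

Put $\mathcal V:=\sigma_0^2V(\eta_0)$.

**Attainment.** The expansion (14) and the relations $\simeq$ hold along any sequence of models in $\mathcal P_p$. Along models in $\mathcal P_p(\zeta_n)$ with $\zeta_n\to0$, we therefore get $\int_0^1\Phi_t^2\sigma_t^2dt\to\mathcal V$ in probability. The martingale central limit theorem gives the limit $\mathcal N(0,\mathcal V)$. This proves the last assertion.

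**The local alternatives.** We return to the notation of Section 6.3. Let $\mathbb P_0$ be the model with $\sigma\equiv\sigma_0$ and $R_i\equiv\rho$. In it the pairs $(\xi_i,D_i)$ are i.i.d. with law $\mathbb W$, and $N/n\to\sigma_0^2/(2\eta_0)$.

Define a constant $b$ and a bounded sequence $\chi_i$ by
$$\mathbb E_{\mathbb W}[D\mid\xi]=2\eta_0+2\rho(\rho-b)(\xi-r),\qquad \chi_0=0,\qquad \chi_{i+1}=r\chi_i+\rho(\xi_{i+1}-r).$$
Let
$$\psi_{i+1}^0:=2\rho(\rho+\chi_i)(\xi_{i+1}-r)-(D_{i+1}-2\eta_0).$$
By the definition of $b$, this also equals
$$2\rho(b+\chi_i)(\xi_{i+1}-r)-\big(D_{i+1}-\mathbb E_{\mathbb W}[D\mid\xi=\xi_{i+1}]\big).$$
Write $\mathbb E_*$ for expectation in the stationary regime under $\mathbb P_0$. Then $\mathbb E_*\chi=0$ and $\mathbb E_*\chi^2=\rho^2$. The computation (22) gives $\mathbb E_*(\psi^0)^2=2\eta_0V(\eta_0)$.

For $v>0$, let $\mathbb P_v$ be the model of Lemmas 1 and 2 with
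$$k=\frac v{\sqrt n},\qquad c_i=c=2\rho^3k,\qquad a_i=\rho+c\Big(1+(1-r^2)b+\frac{r\chi_i}\rho\Big),$$
and with $\beta=\sqrt c$ and $\ell=\lfloor1/(c\log n)\rfloor$. The bound in (b) is $O(n^{1/2-p/4}\log n)\to0$. So $\mathbb P_v\in\mathcal P_p(\zeta)$ for large $n$.

**We show local asymptotic normality.** For $i\ge1$, substitute $\xi_i-1=(\chi_i-r\chi_{i-1}-1)/\rho$ in (15). This gives
$$\bar r_i=r+2k\rho(1-r^2)(b+\chi_i)+O(k^2).$$
The conditional likelihood ratio of the next pair is therefore
$$\frac{1+\bar r_i\xi_{i+1}}{1+r\xi_{i+1}}\cdot\frac{\exp(-kD_{i+1})}{\mathbb E_{\mathbb W}[\exp(-kD)\mid\xi=\xi_{i+1}]}=1+k\psi_{i+1}^0+O\big(k^2(1+D_{i+1}^2)\big).\tag{23}$$
The remainder has conditional mean zero under $\mathbb P_0$, and the step $i=0$ is negligible. On $\mathcal S_{N+1}$, which contains the data, we obtain
$$\log\frac{d\mathbb P_v}{d\mathbb P_0}=\frac v{\sqrt n}\sum_{i\le N}\psi_{i+1}^0-\frac{v^2}2\mathcal V+o_P(1),\qquad \frac1{\sqrt n}\sum_{i\le N}\psi_{i+1}^0\to\mathcal N(0,\mathcal V).$$
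In particular, $\mathbb P_v$ is contiguous to $\mathbb P_0$ on $\mathcal S_{N+1}$.

**We show that $n^{1/2}(\Theta-\sigma_0^2)\to v\mathcal V$ under $\mathbb P_v$.** We have
$$n(\Theta-\sigma_0^2)=\sum_{i\le N}(Q_{i+1}-D_{i+1})+O_P(n^{1/4}).$$
By Lemma 1, $|Q_{i+1}-D_{i+1}|\le C\sqrt c\,D_{i+1}$. So we may take expectations given $\mathcal F_{\tau_i}$, at a cost of $O_P(\sqrt{nc})$. As in (7), $\mathbb E_iQ_{i+1}$ may then be replaced by $2R_{i+1}-1$.

The quantity $\mathbb E_iD_{i+1}$ is an affine function of $r_i$ with bounded coefficients. Since $c\ell\to0$, property (c) gives
$$n(\Theta-\sigma_0^2)=\sum_{i\le N}\big(2A_i-1-\mathbb E[D_{i+1}\mid\mathcal S_i]\big)+o_P(\sqrt n).$$
We have $1+r=\rho(1-r^2)$. By this identity and (23), the summand for $i\ge1$ equals
$$k\Big[4\rho^3(1-r^2)(\rho+b)+4\rho^2r\chi_i-\mathbb E_{\mathbb P_0}\big[D_{i+1}\psi_{i+1}^0\mid\mathcal S_i\big]\Big]+O(k^2).$$
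The bracket is affine in $\chi_i$. Its average converges under $\mathbb P_0$, and hence under $\mathbb P_v$ by contiguity, to
$$4\rho^3(1-r^2)(\rho+b)-\mathbb E_*[D\psi^0].$$
The second expression for $\psi^0$ shows that
$$\mathbb E_*\big[2\rho(\rho+\chi_i)(\xi_{i+1}-r)\psi_{i+1}^0\big]=4\rho^3(1-r^2)(\rho+b).$$
So the limit is $\mathbb E_*(\psi^0)^2=2\eta_0V(\eta_0)$. Multiplying by $kN/\sqrt n\to v\sigma_0^2/(2\eta_0)$ gives $v\mathcal V$.

**Conclusion.** The experiments $(\mathbb P_v)_{v>0}$ converge to the observation of one $\mathcal N(v\mathcal V,\mathcal V)$ variable, and the rescaled target converges to its mean.

By the Hájek–Le Cam theory (van der Vaart (1998), Chapters 8–9), the limit inferior of the maximal risk over a finite set of values of $v$ is at least the minimax risk over that set in the limit experiment. The supremum of these minimax risks over finite subsets of $\mathbb R$ is $\mathbb E\Lambda(\mathcal N(0,\mathcal V))$. By translation invariance, finite subsets of $(0,\infty)$ give the same supremum. ∎
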